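\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{u_{\rm drj}}
\newcommand{\Ar}{A_{\rm r}}
\newtheorem{asmp}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{frontmatter}

\title{Adaptive Control with Rate-Limited Disturbance Rejection Can Fail Without a Disturbance, and Predicting the Failure Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper examines model reference adaptive control combined with the magnitude- and rate-limited disturbance rejection law of Chen and Woolsey. We take the most favorable case: a linear plant equal to its nominal model, no disturbance, and an exact observer. We show that the reference input can be used to assign the slow dynamics of the adaptive gains. Two consequences follow for every rational design that meets a generic minimality condition, provided the adaptation is slow enough. First, for a specially constructed periodic reference, there is an open set of initial states with arbitrarily small gain errors from which the integrator resets infinitely often and the tracking error keeps returning to an explicit positive level. The adaptive law alone would drive this error to zero. Second, if the plant order is at least an absolute constant, there is one reference with rational coefficients for which no algorithm can decide, from the initial state, whether this happens or whether the integrator never resets and the error vanishes.
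\end{abstract}

\end{frontmatter}

\section{Introduction}
Model reference adaptive control (MRAC) \cite{NA} deals with constant unknown parameters, and disturbance observer-based control \cite{DOBC} deals with time-varying disturbances. It is attractive to design the two separately and add their outputs. Chen and Woolsey \cite{CW} do so through an integrator with a rate limit, a magnitude limit and a reset, and they leave the adaptive law unchanged. Their performance theorem assumes that there is a time $t^*$ after which the magnitude limit is never reached. They note that it would be hard to know in advance whether such a time exists. Two questions therefore remain. Does the combination keep the asymptotic tracking of MRAC when there is nothing to reject? Can the existence of $t^*$ be checked?

Adaptive loops are known to display instability, bursting and chaos under disturbances or model mismatch \cite{Rohrs,Anderson,Mareels}. Neither is present in this paper. Stability is also known to be undecidable for discrete-time saturated linear systems \cite{BBKT}, neural network feedback \cite{Korda} and predictive control \cite{Lofberg}, and continuous-time polynomial and piecewise linear flows can simulate Turing machines \cite{GCB,BK}. In those results the system is built to encode a machine. Here the plant and the controller are given, apart from the speed of adaptation, and we choose only the reference and the initial state.

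We answer both questions in the negative, for a nominal linear plant with an exact observer, a generic design and slow adaptation. While its limits are inactive, the integrator cancels the effect of the gain error and hides it from the adaptive law. The gains then move only in response to saturation, and the direction of that motion can be chosen through the reference (Theorem~\ref{thm:assign}). As a result, tracking can fail for plants of every order (Theorem~\ref{thm:fail}). For plants of sufficiently high order, both asymptotic tracking and the existence of $t^*$ are undecidable (Theorem~\ref{thm:undec}).

The proofs adapt several known ideas: slow adaptation \cite{RK}, the $3/2$ power law for grazing contact \cite{dBBC}, time-sharing of one nonlinearity \cite{Appeltant}, approximation by differences of ridge functions \cite{LLPS}, and clocked simulation of machines \cite{Branicky,GCB}. Every form of these ideas that we need is proved below.

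Section~\ref{sec:system} describes the system, and Section~\ref{sec:observer} derives the gain dynamics. The reference is constructed in Section~\ref{sec:reference} and used in Section~\ref{sec:assign} to assign those dynamics. Section~\ref{sec:performance} proves that tracking can fail, and Section~\ref{sec:predict} proves undecidability. An example, some remarks and conclusions follow in Sections~\ref{sec:example}--\ref{sec:conclusion}.

\section{System description and the control framework}\label{sec:system}
Consider the plant and reference model
\begin{equation}\label{eq:plant}
\dot x=\Ar x+bu,\qquad \dot x_{\rm r}=\Ar x_{\rm r}+br,\qquad e:=x-x_{\rm r}\in\R^n,
\end{equation}
where $\Ar$ is Hurwitz and $u$ and $r$ are scalar. This is the system of \cite{CW} with $A=\Ar$, $\Lambda=\Lambda_{\rm r}=1$, $d=0$ and no nonlinear regressors. The control law and adaptation rule are
\begin{equation}\label{eq:mrac}
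u=\hat k_x^Tx+\hat k_{\rm r}r+\ud,\qquad
\frac{d}{dt}(\hat k_{\rm r},\hat k_x)=-\gamma_{\rm a}\Gamma\,(r,x)\,e^TPb .
\end{equation}
Tuples denote column vectors. The matrices $\Gamma={\rm diag}(\gamma_{\rm r},\Gamma_x)$, $P$ and $Q:=-\Ar^TP-P\Ar$ are positive definite, and $\gamma_{\rm a}>0$ sets the speed of adaptation. The ideal gains are $\hat k_{\rm r}=1$ and $\hat k_x=0$. The rule may include any projection that is inactive near these values, since the solutions we construct stay there.

Let $\hat d$ be the disturbance estimate, let $\dot{\hat d}^*$ be the estimate of its derivative, and put $\eta:=\ud+\hat d$. While $|\ud|<\bar u$, the rejection law of \cite{CW} is
\begin{equation}\label{eq:drj}
\dot u_{\rm drj}=-{\rm sat}_{\bar f}\big(k_\eta\eta+\dot{\hat d}^*\big),
\end{equation}
where ${\rm sat}_{\bar f}$ clips to $[-\bar f,\bar f]$ and $k_\eta,\bar u,\bar f>0$. When $|\ud|$ reaches $\bar u$, the integrator is reset. It is set to $-\hat d$ if $|\hat d|<\bar u$ (a \emph{partial reset}) and to zero otherwise (a \emph{full reset}). Thus $t^*$ exists exactly when the resets eventually stop.

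We call $(\Ar,b,P,\Gamma,k_\eta,\bar u,\bar f)$, together with the projection, the \emph{design}.

\begin{asmp}\label{as:design}
The matrices and constants of the design are rational, and
\[
G(\lambda):=\frac{b^TP(\lambda I-\Ar)^{-1}b}{\lambda+k_\eta}
\]
has McMillan degree $n+1$.
\end{asmp}

The degree condition implies that $(\Ar,b)$ is controllable. For a controllable pair it holds for generic $P$ and $k_\eta$. With $x_\infty:=-\Ar^{-1}b$, we have
\begin{equation}\label{eq:G0}
G(0)=\frac{x_\infty^TQx_\infty}{2k_\eta}>0 .
\end{equation}

\section{The disturbance observer and the gain dynamics}\label{sec:observer}
The lumped disturbance $d_u$ of \cite{CW} is identically zero for \eqref{eq:plant}.

\begin{asmp}\label{as:obs}
The observer is exact: $\hat d_u\equiv0$.
\end{asmp}

This holds, for instance, for a standard observer with $\dot{\hat d}_u=-k_{\rm o}(\hat d_u-d_u)$ and $\hat d_u(0)=0$. The estimates of \cite{CW} then reduce to $\hat d=\hat k_x^Tx+(\hat k_{\rm r}-1)r$ and $\dot{\hat d}^*=\dot{\hat d}$.

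Dividing all signals by $\bar f$ only rescales $\bar u$ and $\gamma_{\rm a}$, so we take $\bar f=1$ in the proofs. Between resets,
\begin{equation}\label{eq:fast}
\dot e=\Ar e+b\eta,\qquad \dot\eta=-k_\eta\eta+w,\qquad w:={\rm dz}\big(\dot{\hat d}+k_\eta\eta\big),
\end{equation}
where ${\rm dz}(a):=a-{\rm sat}_1(a)$.

\begin{lem}\label{lem:ends}
Let $r$ be smooth and bounded. If $\ud\equiv0$, or if both limits are removed, then $e\to0$.
\end{lem}
\begin{proof}
The first case is the standard MRAC result \cite{NA}. In the second case, \eqref{eq:fast} holds with $w=0$.
\end{proof}

To study finite limits, let $p$ be periodic and let $q$ be the periodic solution of $\dot q=\Ar q+bp$. For $\sigma\in(0,1]$, set
\begin{equation}\label{eq:scale}
r=\frac p\sigma,\quad x_{\rm r}=\frac q\sigma,\quad
\hat k_{\rm r}=1+\sigma(1+\vartheta_0),\quad \hat k_x=\sigma\vartheta_1,\quad \gamma_{\rm a}=\gamma\sigma^2 .
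\end{equation}
Write $\vartheta:=(\vartheta_0,\vartheta_1)$, $\phi:=(p,q)$, $\phi_e:=(p,q+\sigma e)$ and $z:=(e,\eta)$. Then
\begin{equation}\label{eq:dhat}
\hat d=p+\vartheta^T\phi_e,\qquad \dot\vartheta=-\gamma\Gamma\phi_e\,e^TPb,
\end{equation}
and, for bounded $z$,
\begin{equation}\label{eq:dhatdot}
\dot{\hat d}=\dot p+\vartheta^T\dot\phi+O\big((\gamma+\norm\vartheta)\norm z\big).
\end{equation}

Let $\mu$ be the measure $w\,dt$ plus the jumps of $\eta$ at resets. Then $dz=A_zz\,dt+b_z\,d\mu$ and $e^TPb=c_z^Tz$, where $A_z$ is Hurwitz and $(A_z,b_z,c_z)$ realizes $G$. Fix $\alpha>0$ smaller than the decay rate of $A_z$, and define
\[
\Psi(t):=\int_0^\infty\phi(t+s)\,c_z^Te^{A_zs}\,ds,\qquad \psi:=\Psi b_z,\qquad \xi:=\vartheta-\gamma\Gamma\Psi z .
\]
The variable $\xi$ includes the change in the gains that the present error will still cause. Since $\dot\Psi=-\phi c_z^T-\Psi A_z$,
\begin{equation}\label{eq:xi}
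d\xi=-\gamma\Gamma\psi\,d\mu+O\big(\gamma\sigma\norm z^2\big)\,dt,
\end{equation}
with a constant that depends only on the design.

The limiter senses the gains through $\dot\phi$, whereas the gains respond along $\psi$. The next section shows that these two vectors can be chosen independently at finitely many instants.

We write $\xi=(\rho,\zeta)\in\R\times\R^n$ and
\[
X:=\zeta/\rho,\qquad \ell:=(1,x_\infty),\qquad y:=\ell^T\xi .
\]
Fix a rational $R\in(0,1]$ with $R\norm{x_\infty}\le1/4$, and let $\mathcal B:=\{\norm X\le R\}$. For $X\in\mathcal B$ we have $3/4\le y/\rho\le5/4$.

\section{Design of the reference input}\label{sec:reference}
Call $\Phi:\mathcal B\to\R^{n+1}$ \emph{admissible} if it is Lipschitz and agrees near the origin with a polynomial with rational coefficients.

\begin{lem}\label{lem:ridge}
Let $\Phi$ be admissible, let $D\ge1$ be an integer, and let $\delta>0$. There is an $N$ for which one can find rational vectors $a_1,\dots,a_N$, as small as desired, and rational vectors $c_1,\dots,c_N$ such that
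\[
\Big\|\sum_{j=1}^Nc_j(1+a_j^TX)^{3/2}-\Phi(X)\Big\|\le\delta\norm X^{D+1}\qquad\forall\,X\in\mathcal B .
\]
\end{lem}
\begin{proof}
Subtract from $\Phi$ the polynomial with which it agrees near the origin, divide by $\norm X^{2D}$, and apply the Weierstrass theorem. This reduces the claim to the case of a rational polynomial, say of degree less than $D'$, where $D'>D$. Such a polynomial is a sum of terms $c\,(a^TX)^i$ with $a,c$ rational and $0\le i<D'$.

For each term, choose rationals $\lambda_0,\dots,\lambda_{D'-1}$ such that $\sum_k\lambda_kk^{i'}$ equals one for $i'=i$ and zero for the other $i'<D'$. Taylor's formula gives
\[
\binom{3/2}{i}^{-1}h^{-i}\sum_k\lambda_k(1+kh\,a^TX)^{3/2}=(a^TX)^i+O\big(h\norm X^{D'}\big).
\]
Take $h$ small and rational. The number of terms does not depend on $h$.
\end{proof}

A \emph{rational trigonometric polynomial} has rational coefficients and a rational fundamental frequency $\nu$. Its period is $L:=2\pi/\nu$. Our reference consists of a short burst that touches the rate limit $N$ times, followed by a long, slow hump.

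\begin{lem}\label{lem:ref}
For each $N$ there are rationals $\varsigma,\delta_N>0$ with the following property. Let $a_j\in\R^n$ and $\psi_j\in\R^{n+1}$, $1\le j\le N$, be rational vectors of norm at most $\delta_N$. Then there is a smooth function $p_B$, supported in $(0,N+1)$, with $|p_B|\le\bar u/4$ and with $|\dot p_B|<1$ except at $1,\dots,N$.

Moreover, for every $\bar p\in[\bar u/2,\bar u]$ and every small rational $\nu$, there are times $t_j$ with $|t_j-j|\le\nu$ and a rational trigonometric polynomial $p$ of frequency $\nu$ such that
\begin{equation}\label{eq:interp}
\dot p(t_j)=1,\quad \ddot p(t_j)=0,\quad p^{(3)}(t_j)=-2/\varsigma^2,\quad \dot q(t_j)=a_j,\quad\psi(t_j)=\psi_j,
\end{equation}
and
\begin{equation}\label{eq:shape}
p=p_B+\tfrac12\bar p\,(1-\cos\nu t)+o(1)\quad\text{in }C^4[0,L]
\end{equation}
as $\nu\to0$, uniformly in $\bar p$.
\end{lem}
\begin{proof}
We first work on the real line with $t_j=j$, taking for $q$ the bounded solution. We claim that the values $\dot q(j),\psi(j)$ can be assigned arbitrarily by a smooth $p$ with compact support in $(0,N+1)\setminus\{1,\dots,N\}$.

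If not, then $\sum_j(\alpha_j^Tq(j)+\beta_j^T\psi(j))=0$ for all such $p$, with coefficients that are not all zero. Here we used $\dot q(j)=\Ar q(j)$ and the invertibility of $\Ar$. The $j$th term is the integral of $p$ against a kernel that equals a decaying exponential polynomial on each side of $j$. All the other kernels are analytic near $j$, and the sum vanishes on both sides of $j$. Hence the two branches of the $j$th kernel are the same exponential polynomial. It decays in both directions, so it is zero. In terms of transfer functions,
\[
\alpha_j^T(\lambda I-\Ar)^{-1}b+G(-\lambda)\,\beta_j^T\big(1,(\lambda I-\Ar)^{-1}b\big)=0 .
\]
By Assumption~\ref{as:design}, $G(-\lambda)$ has $n+1$ poles in the right half plane. The factor that multiplies it has a numerator of degree at most $n$, so that factor vanishes. Controllability gives $\beta_j=0$ and then $\alpha_j=0$. This proves the claim. Fix a finite-dimensional space $\mathcal S$ of such functions on which all the values are attained.

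Choose $\varphi\in C_c^\infty(-1,1)$ with $\varphi(t)=t-t^3/3$ near zero and $|\dot\varphi|<1$ except at zero. The function $\sum_j\varsigma\varphi((t-j)/\varsigma)$ meets the first three conditions in \eqref{eq:interp} and gives $\dot q(j),\psi(j)=O(\varsigma)$. An element of $\mathcal S$ of size $O(\varsigma+\delta_N)$ corrects the last two. For small $\varsigma$ and $\delta_N$ the supports are disjoint, and the sum has the properties required of $p_B$.

Now choose $t_j$ so that $e^{{\rm i}\nu t_j}$ has rational real and imaginary parts; such points are dense on the circle. Extend $p_B$ periodically and add the hump in \eqref{eq:shape}. The kernels decay exponentially and the hump is $O(\nu^2t^2)$, so \eqref{eq:interp} holds up to $o(1)$. Enlarge $\mathcal S$ by bump functions near the integers, so that all the quantities in \eqref{eq:interp} can be assigned. This property survives periodic extension for small $\nu$, with a bounded right inverse. An $o(1)$ correction therefore makes \eqref{eq:interp} exact.

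Finally, \eqref{eq:interp} is a finite system of independent continuous linear equations on the $L$-periodic $C^4$ functions. Its trigonometric polynomial solutions are therefore dense among all solutions. Its left-hand sides are rational on $\cos k\nu t$ and $\sin k\nu t$, so the rational solutions are dense as well.
\end{proof}

For small $\nu$, \eqref{eq:interp} and \eqref{eq:shape} give a constant $c>0$, independent of $\nu$, such that
\begin{equation}\label{eq:touch}
|\dot p(t)|\le1-c\min\Big\{1,\min_j|t-t_j|^2\Big\}\qquad\forall\,t\in[0,L].
\end{equation}
They also give $\dot p=o(1)$ on $[N+1,L]$. Since the kernels decay exponentially,
\begin{equation}\label{eq:plateau}
\phi=p\,\ell+o(1),\quad \psi=G(0)\,p\,\ell+o(1),\quad p\ge\bar u/6\qquad\text{on }[L/4,4L/5].
\end{equation}

\section{Assignment of the gain dynamics}\label{sec:assign}
In the original units, define
\begin{equation}\label{eq:estar}
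e_*:=\frac{\norm b\,\bar u^2}{16\bar f+2\norm{\Ar}\bar u}.
\end{equation}
A superscript $+$ will denote a value one period later.

\begin{thm}\label{thm:assign}
Let Assumptions~\ref{as:design} and~\ref{as:obs} hold. There are constants $\sigma_0,c_*,C_*>0$, depending only on the design, such that the following holds for every rational $\sigma\le\sigma_0$.

Given an admissible $\Phi$, an integer $D\ge1$ and $\delta\in(0,1/4]$, there are positive constants $\tau\le1$, $C$ and $\rho_1$. For each $\rho_*\in(0,\rho_1]$ there are then a rational trigonometric polynomial $p$ and a $\gamma_0\in(0,1]$ with this property. If $\gamma\le\gamma_0$, and at some multiple of $L$ we have
\begin{equation}\label{eq:hyp}
0<\rho\le2\rho_*,\qquad X\in\mathcal B,\qquad\norm z\le\rho^{3/2},
\end{equation}
then $\norm{z^+}\le(\rho^+)^{3/2}$ and
\begin{equation}\label{eq:map}
\xi^+=\xi+\gamma\tau\rho^{3/2}\big(\Phi(X)+E\big)-\gamma m\,v,
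\end{equation}
where $\norm E\le\delta\norm X^{D+1}+C\sqrt\rho$, $\norm v\le C_*$ and $\ell^Tv\ge c_*$. During this period the gains stay within $2\sigma$ of their ideal values, and:
\begin{enumerate}
\item[(a)] If $y\le(1-\delta)\rho_*$, there is no reset and $\norm z\le C\rho^{3/2}$ throughout.
\item[(b)] If $y\ge(1+\delta)\rho_*$, there is a full reset.
\item[(c)] If there is no full reset, then $m=0$. Otherwise $\bar u\le m\le CL$, and $\norm e\ge e_*$ at some time in the period.
\end{enumerate}
\end{thm}
\begin{proof}
Take $N$ from Lemma~\ref{lem:ridge} and $\varsigma,\delta_N$ from Lemma~\ref{lem:ref}. Choose the $a_j$ of norm at most $\min\{\delta_N,1/2\}$, and then a rational $\tau\le1$ so small that
\[
\psi_j:=-\frac{3\tau}{4\varsigma}\,\Gamma^{-1}c_j
\]
has norm at most $\delta_N$. Apply Lemma~\ref{lem:ref} with $\bar p=\bar u/(1+\rho_*)$.

Let the period be $[0,L]$, and let $\rho,X,y$ denote the values at time zero. Constants implied by $O(\cdot)$ do not depend on $\rho_*,\nu,\sigma$ or $\gamma$, and $\rho_1$ is small in terms of them. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly under \eqref{eq:hyp}, by choosing first $\nu$ and then $\gamma_0$ small.

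\emph{The burst.} Since $|\dot p|\le1$, \eqref{eq:fast} and \eqref{eq:dhatdot} give $|w|=O(\norm\vartheta+\norm z)$. Gronwall's inequality yields $\norm\vartheta+\norm z=O(\rho)$ on $[0,N+1]$. Thus $|\ud|\le\bar u/4+o(1)+O(\rho)$, and no reset occurs there.

By \eqref{eq:touch}, $w$ vanishes except within $O(\sqrt\rho)$ of the times $t_j$. Hence $\int|w|=O(\rho^{3/2})$, which improves the bounds to $z=O(\rho^{3/2})$ and $\vartheta-\xi(0)=O(\gamma\rho^{3/2})$. Near $t_j$, \eqref{eq:interp} now gives
\[
w=\Big[\rho(1+a_j^TX)-\frac{(t-t_j)^2}{\varsigma^2}+O(\rho^{3/2})\Big]_+,\qquad\psi=\psi_j+O(\sqrt\rho).
\]
The area of this pulse is $\frac43\varsigma\rho^{3/2}(1+a_j^TX)^{3/2}+O(\rho^2)$. By \eqref{eq:xi}, the burst changes $\xi$ by
\[
\gamma\tau\rho^{3/2}\sum_jc_j(1+a_j^TX)^{3/2}+O(\gamma\rho^2).
\]
By Lemma~\ref{lem:ridge}, this is the second term of \eqref{eq:map}.

\emph{The hump, before any full reset.} After the burst, the argument of ${\rm dz}$ is $o(1)+O(\rho)$. Thus $w=0$, $z=O(\rho^{3/2}e^{-\alpha t})$, and $\xi$ changes by $O(\gamma\rho^3)$. Outside $[L/4,3L/4]$ we have $|p|\le\bar u/2+o(1)$, so no reset occurs. Inside, \eqref{eq:dhat} and \eqref{eq:plateau} give
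\[
\eta=o(1),\qquad\hat d=(1+y)p+o(1),\qquad\max p=\frac{\bar u}{1+\rho_*}+o(1).
\]
A partial reset replaces $\eta$ by zero. These formulas therefore persist, and no further partial reset occurs. They prove (a) and (b).

By (a), a reset requires $\rho\ge\rho_*/2$. The jump at a partial reset is then $O(\rho^{3/2}e^{-\alpha L/4})\le\rho^2$, and we absorb it in $E$. If there is no full reset, \eqref{eq:map} follows with $m=0$, and $\norm{z^+}\le(\rho^+)^{3/2}$ for large $L$.

\emph{After a full reset.} As long as $|\eta|\le2\bar u$, the norm of $z$ is bounded by a constant of the design. Hence $\vartheta=\xi(0)+o(1)$, $|\dot{\hat d}|\le1/2$ and $\hat d=p+O(\rho)+o(1)$. In particular, $\hat d\le1.1\bar u$ for the rest of the period, $\hat d\ge\bar u/8$ until $4L/5$, and $|\hat d|\le0.6\bar u$ after $3L/4$.

A full reset sets $\eta=\hat d\ge\bar u$. Between resets, $\eta$ stays nonnegative, $w\ge0$, and
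\begin{equation}\label{eq:etadecay}
-3/2\le\dot\eta\le-\min\{1/2,\,k_\eta\eta\}.
\end{equation}
Thus $0\le\eta\le1.1\bar u$, which justifies the bound assumed above. It also gives $\ud=\eta-\hat d<\bar u$ until $4L/5$.

Every further reset up to that time therefore occurs at $\ud=-\bar u$, where $\hat d=\bar u+\eta\ge\bar u$. Such a reset is full, occurs before $3L/4$, and raises $\eta$ by $\bar u$. By the rate limit, these resets are at least $\bar u$ apart in time. By \eqref{eq:etadecay}, $\eta=o(1)$ at time $4L/5$. After that, $w=0$ and no reset occurs.

From the first full reset onward, $\mu$ is therefore a nonnegative measure supported in $[L/4,4L/5]$, with mass $m\in[\bar u,CL]$. Since $z$ is bounded and $A_z$ is Hurwitz, $\int\norm z^2dt$ over this part of the period is at most $m$ times a constant of the design. By \eqref{eq:xi} and \eqref{eq:plateau}, this part changes $\xi$ by $-\gamma mv$, where
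\[
v=G(0)\,\hat p\,\Gamma\ell+o(1)+O(\sigma),\qquad \bar u/6\le\hat p\le2\bar u,
\]
and the constant in $O(\sigma)$ depends only on the design. By \eqref{eq:G0} and $\ell^T\Gamma\ell>0$, we can fix $\sigma_0$, $c_*$ and $C_*$ as claimed. Also $z^+=o(1)$ and $\rho^+=\rho+o(1)$, so $\norm{z^+}\le(\rho^+)^{3/2}$.

By \eqref{eq:etadecay}, $\eta\ge\bar u/2$ for a time $\bar u/4$ after a full reset. Integrating $\dot e=\Ar e+b\eta$ over this interval gives
\[
\norm b\,\bar u^2/8\le\big(2+\norm{\Ar}\bar u/4\big)\max\norm e,
\]
which completes (c). Finally, $\norm\vartheta\le1$ throughout. The gains thus stay within $2\sigma$ of their ideal values, where the projection is inactive if $\sigma_0$ is small.
\end{proof}

Write $\Phi=(\Phi_0,\Phi_1)$ and $F(X):=\Phi_1(X)-X\Phi_0(X)$. Let a slow time $s$ advance by $h:=\gamma\tau\sqrt\rho$ in each period, and interpolate $X$ and $\log\rho$ linearly in $s$. In case (a), \eqref{eq:map} gives
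\begin{equation}\label{eq:slow}
\norm{X'-F(X)}+\big|(\log\rho)'-\Phi_0(X)\big|\le3\delta\norm X^{D+1}+C\sqrt\rho
\end{equation}
with a larger $C$, because the discretization errors are $O(h)$ and $h\le\sqrt\rho$. If case (a) persists forever, then $s\to\infty$; otherwise $\rho$, and hence $h$, would be bounded away from zero.

The field $F$ and the growth rate $\Phi_0$ can be prescribed freely, subject to admissibility. The Lyapunov structure of MRAC places no restriction on them.

\section{Performance analysis}\label{sec:performance}
We now choose $\Phi$ so that the rate limit pushes the gains toward the magnitude limit, while the resets push them back.

Let $X_*$ be rational with $\norm{X_*}\le R/2$, and set $\xi_*:=(1,X_*)/\ell^T(1,X_*)$. Decompose $\xi=y\xi_*+\omega$, so that $\ell^T\omega=0$, and define the cone
\[
\mathcal C_\kappa:=\{\xi:\ y>0,\ \norm\omega\le\kappa y\}.
\]
Fix a rational $\kappa>0$ such that $\rho>0$ and $\norm{X-X_*}\le R/4$ on $\mathcal C_\kappa$. Fix a rational $C_2>0$ such that $\norm{v-\xi_*\ell^Tv}\le C_2\ell^Tv$ for every $v$ allowed in Theorem~\ref{thm:assign}. With $M:=4(C_2+1)/\kappa$, define the rational affine map $\Phi^{\rm c}$ by
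\begin{equation}\label{eq:cone}
\rho\,\Phi^{\rm c}(X)=y\xi_*-M\omega .
\end{equation}

\begin{lem}\label{lem:trap}
Suppose $\Phi=\Phi^{\rm c}$ on $\mathcal C_\kappa$, and let $\delta$, then $\rho_*$, then $\gamma_0$ be small enough. If at some multiple of $L$ we have $\xi\in\mathcal C_{\kappa/2}$, $y\le(1-\delta)\rho_*$ and $\norm z\le\rho^{3/2}$, then there are infinitely many full resets and $\limsup_{t\to\infty}\norm e\ge e_*$.
\end{lem}
\begin{proof}
Let $\xi\in\mathcal C_\kappa$ and $y\le(1+2\delta)\rho_*$, so that \eqref{eq:hyp} holds. For small $\delta$ and $\rho_*$, the $y$- and $\omega$-components of $\rho E$ have size at most $y/2$, and $Mh\le1$. Then \eqref{eq:map} gives
\begin{align}
y+\tfrac12hy&\le y^++\gamma m\,\ell^Tv\le y+\tfrac32hy,\label{eq:ystep}\\
\norm{\omega^+}&\le(1-Mh)\norm\omega+\tfrac12hy+C_2\gamma m\,\ell^Tv .\label{eq:wstep}
\end{align}
Let $W:=\norm\omega+C_2y$. The reset terms cancel in $W$, so
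\begin{equation}\label{eq:Wstep}
W^+\le W+h\big(2(C_2+1)y-M\norm\omega\big).
\end{equation}
Take $\gamma_0$ so small that one period changes $y$ and $W$ by at most $\delta\rho_*$.

While $y\le(1-\delta)\rho_*$ we have $m=0$. By \eqref{eq:ystep} and \eqref{eq:wstep}, $\xi$ stays in $\mathcal C_{\kappa/2}$ and $y$ increases until it exceeds $(1-\delta)\rho_*$. We claim that from then on
\begin{equation}\label{eq:inv}
|y-\rho_*|\le2\delta\rho_*,\qquad W\le(\kappa/2+C_2)(1+2\delta)\rho_*+\delta\rho_* .
\end{equation}
These inequalities hold at the first such period. They imply
\[
\norm\omega\le\big[\tfrac12\kappa(1+2\delta)+(4C_2+1)\delta\big]\rho_*\le\kappa y
\]
for small $\delta$, so \eqref{eq:ystep}--\eqref{eq:Wstep} apply.

If $y\le(1-\delta)\rho_*$, then $y$ increases. If $y\ge(1+\delta)\rho_*$, then $m\ge\bar u$, and $y$ decreases because $\frac32hy\le5\gamma\rho_*^{3/2}<\gamma\bar uc_*$. The first inequality in \eqref{eq:inv} is therefore preserved. If $\norm\omega\ge\kappa y/2$, then $W^+\le W$ by \eqref{eq:Wstep}. Otherwise $W\le(\kappa/2+C_2)y$, and $W$ grows by at most $\delta\rho_*$. The second inequality is thus preserved as well.

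If there were only finitely many full resets, then eventually $m=0$, and \eqref{eq:ystep} would make $y$ unbounded. This contradicts \eqref{eq:inv}. The error bound follows from Theorem~\ref{thm:assign}(c).
\end{proof}

Below, an \emph{initial state} is the value of $(x,\hat k_{\rm r},\hat k_x,\ud)$ at $t=0$.

\begin{thm}\label{thm:fail}
Let Assumptions~\ref{as:design} and~\ref{as:obs} hold, with any $n\ge1$, and let $\varepsilon>0$. There are a rational trigonometric polynomial $r$, a rational $x_{\rm r}(0)$, an open ball of initial states and a $\bar\gamma>0$ with the following property. For $0<\gamma_{\rm a}\le\bar\gamma$, every solution from the ball keeps its gains within $\varepsilon$ of their ideal values, has infinitely many full resets, and satisfies $\limsup_{t\to\infty}\norm e\ge e_*$.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:assign} with $\sigma<\varepsilon/2$, $X_*=0$ and $\Phi=\Phi^{\rm c}$. Center the ball at the state with $z=0$ and $\vartheta=\frac12\rho_*\xi_*$. If the ball is small, it meets the hypotheses of Lemma~\ref{lem:trap} for all $\gamma\le\gamma_0$.
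\end{proof}

\section{Predicting the operating mode}\label{sec:predict}
We use the classical fact that there is a fixed counter machine whose set $\mathcal H\subset\mathbb N$ of halting inputs is undecidable \cite{Minsky}. Its instructions increment a counter, test a counter for zero and decrement it if it is nonzero, or halt.

The slow dynamics \eqref{eq:slow} are inexact, so we need a simulation that tolerates decaying errors.

\begin{lem}\label{lem:machine}
There are an integer $n_0$, a rational polynomial vector field $\Pi$ on $\R^{n_0-2}$, a constant $c_0\in(0,1/4)$ and a computable sequence of rational points $U_i$ with the following property. Let $U(\theta)$ be a locally Lipschitz curve, defined on an interval that starts at zero, with
\begin{equation}\label{eq:tol}
\norm{U(0)-U_i}\le\frac{c_0}{(1+i)^2},\qquad
\norm{\frac{dU}{d\theta}-\Pi(U)}\le\frac{c_0\,e^{-\theta/2}}{(1+i)^2}.
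\end{equation}
Then $\norm U_\infty<2$. Moreover, there is a fixed coordinate $\mathsf b$ of $U$ such that $H(U):=3-12\mathsf b$ satisfies:
\begin{enumerate}
\item[(a)] if $i\notin\mathcal H$, then $H(U)\le-1$ throughout;
\item[(b)] if $i\in\mathcal H$, then $H(U)\ge1$ for all $\theta$ beyond a time that depends only on $i$.
\end{enumerate}
\end{lem}
\begin{proof}
Add one counter for each instruction, equal to one when that instruction is current and zero otherwise. A configuration is then a vector $\mathsf N\in\mathbb N^k$. One step adds to it a vector $\Sigma\in\{-1,0,1\}^k$ that depends only on which counters are zero. Let the last counter belong to the halting instruction, for which $\Sigma=0$.

The state $U$ consists of a clock $(\mathsf c_0,\mathsf s_0)$ and of variables $\mathsf c_j,\mathsf s_j,\mathsf b_j,\mathsf d_j$ for each counter. Choose a continuous map $\tilde\Sigma:\R^k\to[-1,1]^k$ that equals $\Sigma$ whenever every $\mathsf b_j$ is either at least $1/3$ (read as zero) or at most $1/6$ (read as nonzero). Let $\Omega_j$ and $\Xi_j$ be rational polynomials that approximate
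\[
-4[\mathsf s_0]_+\mathsf s_j+\pi[-\mathsf s_0]_+\mathsf d_j\qquad\text{and}\qquad
4[\mathsf s_0]_+\big(\tilde\Sigma_j(\mathsf b_1,\dots,\mathsf b_k)-\mathsf d_j\big)
\]
within $10^{-4}$ on the cube $\norm U_\infty\le2$. Define $\Pi$ by
\[
\mathsf c_0'=-\mathsf s_0,\quad\mathsf s_0'=\mathsf c_0,\quad
\mathsf c_j'=-\mathsf s_j\Omega_j,\quad\mathsf s_j'=\mathsf c_j\Omega_j,\quad
\mathsf b_j'=-\mathsf b_j^2\Omega_j,\quad\mathsf d_j'=\Xi_j .
\]
Let $U_i$ be rational and within $c_0(1+i)^{-2}$ of the point at which all $\mathsf c_j=1$, all $\mathsf s_j=\mathsf d_j=0$, and $\mathsf b_j=1/(2+2\pi\mathsf N_j)$. Here $\mathsf N$ is the initial configuration for input $i$.

Let $Y_j$ be the continuous polar angle of $(\mathsf c_j,\mathsf s_j)$, starting near $2\pi\mathsf N_j$. We argue on the maximal interval on which $U$ is in the cube, $Y_j\ge-1/2$ and $|1/\mathsf b_j-2-Y_j|\le1/4$. There, $1/\mathsf b_j=O(1+i+\theta)$.

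The unperturbed field conserves $\mathsf c_j^2+\mathsf s_j^2$ and $1/\mathsf b_j-Y_j$. By \eqref{eq:tol}, the perturbation changes these quantities by at most a constant times
\[
c_0(1+i)^{-2}\int_0^\infty(1+i+\theta)^2e^{-\theta/2}\,d\theta=O(c_0).
\]
Their initial errors are also $O(c_0)$, and the clock stays within $O(c_0)$ of $(\cos\theta,\sin\theta)$. For small $c_0$, the equations
\[
Y_j'=-4[\sin\theta]_+\sin Y_j+\pi[-\sin\theta]_+\mathsf d_j,\qquad
\mathsf d_j'=4[\sin\theta]_+(\tilde\Sigma_j-\mathsf d_j)
\]
therefore hold with errors of at most $10^{-3}$.

Suppose that $|Y_j-2\pi\mathsf N_j|\le1/4$ and $|\mathsf d_j|\le3/2$ at the start of a clock cycle. During the first half cycle, $|Y_j-2\pi\mathsf N_j|<1/2$. Hence $\mathsf b_j\ge1/3$ if $\mathsf N_j=0$ and $\mathsf b_j\le1/6$ otherwise, so $\tilde\Sigma=\Sigma$. At the end of that half cycle,
\[
|Y_j-2\pi\mathsf N_j|\le\tfrac14e^{-7}+10^{-3}\pi<0.005,\qquad
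|\mathsf d_j-\Sigma_j|\le\tfrac52e^{-8}+10^{-3}\pi<0.005 .
\]
During the second half cycle, $|\mathsf d_j-\Sigma_j|<0.01$. The angle $Y_j$ thus moves to $2\pi(\mathsf N_j+\Sigma_j)$, staying within $0.1$ of the segment between its two ideal values.

By induction, each cycle performs one machine step. None of the inequalities that define the maximal interval becomes an equality, so that interval is the whole domain. Taking $\mathsf b=\mathsf b_k$ gives (a) and (b).
\end{proof}

\begin{thm}\label{thm:undec}
Let Assumptions~\ref{as:design} and~\ref{as:obs} hold with $n\ge n_0$. There are a rational trigonometric polynomial $r$, a rational $x_{\rm r}(0)$, a $\bar\gamma>0$ and a computable sequence of open balls $\mathcal U_i$ of initial states, with rational centers and radii, such that the following holds for $0<\gamma_{\rm a}\le\bar\gamma$.
\begin{enumerate}
\item[(a)] If $i\notin\mathcal H$, every solution from $\mathcal U_i$ has no reset and satisfies $e\to0$.
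\item[(b)] If $i\in\mathcal H$, every solution from $\mathcal U_i$ has infinitely many full resets and satisfies $\limsup_{t\to\infty}\norm e\ge e_*$.
\end{enumerate}
Consequently, for each fixed rational $\gamma_{\rm a}\le\bar\gamma$, no algorithm can decide from a rational initial state whether $t^*$ exists, or whether $e\to0$.
\end{thm}
\begin{proof}
Pad $U$ to dimension $n-2$ with coordinates that start at zero and have zero vector field. Lemma~\ref{lem:machine} still holds. Let $D\ge\max\{3,\deg\Pi\}$, and write
\[
X=(Z,\chi),\qquad Z=(\epsilon,\epsilon U),\qquad V:=\chi/\epsilon .
\]
Define $\Phi^{\rm m}$ by the growth rate $\Phi_0=-1$ and by the field $F$ given by
\begin{equation}\label{eq:homog}
\epsilon'=-\epsilon^D,\qquad(\epsilon U)'=\epsilon^D\big(\Pi(U)-U\big),\qquad\chi'=\chi^2+\epsilon^2H(U).
\end{equation}
These are rational polynomials in $X$. The first two are homogeneous of degree $D$ in $Z$.

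Take $X_*=(0,R/2)$. Let $\Phi$ be a Lipschitz convex combination of $\Phi^{\rm m}$ and $\Phi^{\rm c}$ that equals $\Phi^{\rm m}$ for $\norm X\le R/8$ and $\Phi^{\rm c}$ for $\norm X\ge R/4$. Then $\Phi$ is admissible and equals $\Phi^{\rm c}$ on $\mathcal C_\kappa$.

By \eqref{eq:cone}, the field $F$ of $\Phi^{\rm c}$ is a positive multiple of $X_*-X$. On the segment $Z=0$, $0<\chi<R/2$, both fields therefore point toward $X_*$. Hence the trajectory of $F$ from $(0,R/16)$ converges to $X_*$. By Gronwall's inequality there are $s_1$ and $\kappa_0\in(0,1)$ with the following property.
\begin{quote}
$(*)$ Every curve that starts within $\kappa_0$ of $(0,R/16)$ and satisfies $\norm{X'-F(X)}\le\kappa_0$ stays in the interior of $\mathcal B$ for $0\le s\le s_1+1$, and has $(1,X)\in\mathcal C_{\kappa/2}$ for $s_1\le s\le s_1+1$.
\end{quote}
We take $\kappa_0$ small in terms of $\Pi$, and then $\delta$ small in terms of $\kappa_0$. We then apply Theorem~\ref{thm:assign}, with parameters for which Lemma~\ref{lem:trap} holds.

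For a small rational $\epsilon_*>0$, put $\epsilon_i:=\epsilon_*(1+i)^{-2}$ and $\rho^{(i)}:=\epsilon_i^{2D+3}$. Let $\mathcal U_i$ have radius $(\rho^{(i)})^2$, and center it at the rational state with
\[
z=0,\qquad\vartheta=\rho^{(i)}\big(1,\epsilon_i,\epsilon_iU_i,-\epsilon_i\big).
\]
If $\epsilon_*$ is small, every state in $\mathcal U_i$ satisfies \eqref{eq:hyp}, the first condition in \eqref{eq:tol}, and
\[
\epsilon_i/2\le\epsilon\le2\epsilon_i,\qquad-2\le V<0,\qquad C\sqrt\rho<\epsilon^{D+1}.
\]
In the three stages below, $\rho$ never exceeds a fixed multiple of $\rho^{(i)}$. Thus there is no reset, and \eqref{eq:slow} applies.

\emph{Computation.} Let $V_1:=\max\{7,2\sqrt n/\kappa_0\}$. Consider the solution for as long as
\[
\norm U_\infty\le2,\qquad|V|\le V_1,\qquad0<\epsilon\le3\epsilon_i,\qquad C\sqrt\rho\le\epsilon^{D+1}.
\]
The errors in \eqref{eq:homog} are then $O(\epsilon^{D+1})$, and therefore
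\begin{gather*}
\epsilon'=-\epsilon^D\big(1+O(\epsilon)\big),\qquad U'=\epsilon^{D-1}\big(\Pi(U)+O(\epsilon)\big),\\
V'=\epsilon\big(V^2+H(U)+O(\epsilon)\big),\qquad(\log\rho)'\le-1/2 .
\end{gather*}
So $\epsilon$ decreases and stays positive, and $\epsilon^{D+1}$ decays more slowly than $\sqrt\rho$.

In the time $d\theta=\epsilon^{D-1}ds$ we have $\epsilon(0)e^{-2\theta}\le\epsilon\le\epsilon(0)e^{-\theta/2}$. The upper bound gives \eqref{eq:tol}, so $\norm U_\infty<2$. The lower bound shows that $\theta\to\infty$ if $s\to\infty$. Since $|H|\le27$, we have $V'>0$ at $V=-6$. This stage can therefore end only with $V=V_1$.

If $i\notin\mathcal H$, then $V'<0$ at $V=0$, and the stage lasts forever. Hence $\rho\to0$, and Theorem~\ref{thm:assign}(a) gives $e\to0$. This proves (a).

If $i\in\mathcal H$ and the stage lasted forever, then eventually $V'\ge\epsilon/2\ge\epsilon^{D-1}/2$. This gives $dV/d\theta\ge1/2$, which contradicts $|V|\le V_1$. So $V$ reaches $V_1$.

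\emph{Escape.} At that moment $\norm Z\le2\sqrt n\,\epsilon\le\kappa_0\chi$ and $C\sqrt\rho\le\epsilon^{D+1}\le\kappa_0\chi^2/8$. While $\norm Z\le\kappa_0\chi$ and $\chi\le R/16$, the variable $\rho$ keeps decreasing. By \eqref{eq:slow} and \eqref{eq:homog},
\begin{align*}
\chi'&\ge\chi^2-C_\Pi\kappa_0^2\chi^2-3\delta(2\chi)^{D+1}-C\sqrt\rho\ \ge\ \tfrac12\chi^2,\\
\norm{Z'}&\le C_\Pi(\kappa_0\chi)^D+3\delta(2\chi)^{D+1}+C\sqrt\rho\ \le\ \tfrac12\kappa_0\chi^2,
\end{align*}
where $C_\Pi$ depends only on $\Pi$ and $n$. Thus $\norm Z\le\kappa_0\chi$ persists, and $\chi$ reaches $R/16$.

\emph{Capture.} During the next $s_1+1$ units of slow time, $\rho$ grows by a bounded factor. For small $\delta$ and $\epsilon_*$, the error in \eqref{eq:slow} is therefore at most $\kappa_0$, and $(*)$ applies. Since $h\le1$, there is a multiple of $L$ at which the hypotheses of Lemma~\ref{lem:trap} hold. This proves (b).

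An algorithm for either question in the theorem, applied to the center of $\mathcal U_i$, would decide whether $i\in\mathcal H$.
\end{proof}

\section{Example: A second-order design}\label{sec:example}
The mass-spring-damper example of \cite{CW} uses
\[
\Ar=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\quad b=\begin{bmatrix}0\\1\end{bmatrix},\quad
P=\begin{bmatrix}1.5&0.5\\0.5&1\end{bmatrix},\quad k_\eta=1,\quad\bar u=10,\quad\bar f=5 .
\]
Remove the cubic regressor and the disturbance, let the plant equal the nominal model, and let the projection be inactive near the ideal gains. Then
\[
G(\lambda)=\frac{\lambda+1/2}{(\lambda^2+\lambda+1)(\lambda+1)},
\]
so Assumption~\ref{as:design} holds. Since $\norm{\Ar}=(1+\sqrt5)/2$, \eqref{eq:estar} gives $e_*>0.88$.

For slow adaptation, Theorem~\ref{thm:fail} supplies a periodic reference and an open set of initial states from which $\limsup\norm e>0.88$. With the same reference and initial gains, conventional MRAC gives $e\to0$ by Lemma~\ref{lem:ends}. This does not conflict with the simulations in \cite{CW}, which use a different plant, reference and adaptation speed.

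\section{Remarks on the role of the assumptions}\label{sec:remarks}
The nominal plant is used only to make Assumption~\ref{as:obs} attainable by an ordinary observer. If the plant matrix is $\Ar-b\,k^{*T}$ and the observer is exact, the same equations hold with $\hat k_x-k^*$ in place of $\hat k_x$.

The reference is specially constructed and may have many harmonics. Its amplitude grows as the gain error is made small. We make no claim about typical references or fast adaptation, and we have not tried to minimize $n_0$.

Theorem~\ref{thm:undec} concerns prescribed initial states rather than convergence from all of them. It holds on open balls, and its two outcomes are separated by the fixed gap $e_*$. It therefore also shows that, for any fixed tolerance $0<\epsilon_{\rm r}<e_*$, one cannot decide whether $\norm e\le\epsilon_{\rm r}$ eventually holds. This is the tracking objective of \cite{CW}.

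The mechanism requires the adaptive law to be driven by the unmodified tracking error. It says nothing against schemes that correct this error for the action of a limiter, as is done for actuator limits in \cite{KA,Gaudio}.

\section{Conclusions}\label{sec:conclusion}
On a nominal linear plant with an exact observer, MRAC tracks asymptotically when the rejection law of \cite{CW} is absent and when it is unlimited. With finite limits and a generic design, the reference can instead assign the slow gain dynamics. For slow adaptation, this produces persistent tracking errors in every plant order, with no disturbance present. In sufficiently high order it makes the existence of $t^*$ undecidable. Guarantees for this architecture must therefore rest on sufficient conditions, on a restricted class of references, or on a modified adaptive law.

\begin{thebibliography}{99}
\bibitem{NA} K.~S. Narendra, A.~M. Annaswamy, Stable Adaptive Systems, Prentice Hall, 1989.
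\bibitem{DOBC} S.~Li, J.~Yang, W.-H. Chen, X.~Chen, Disturbance Observer-Based Control: Methods and Applications, CRC Press, 2014.
\bibitem{CW} Y.-C. Chen, C.~Woolsey, Adaptive control with rate-limited integral action for systems with matched, time-varying uncertainties, arXiv:2503.07971 (2025).
\bibitem{Rohrs} C.~E. Rohrs, L.~Valavani, M.~Athans, G.~Stein, Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics, IEEE Trans. Automat. Control 30 (1985) 881--889.
\bibitem{Anderson} B.~D.~O. Anderson, Adaptive systems, lack of persistency of excitation and bursting phenomena, Automatica 21 (1985) 247--258.
\bibitem{Mareels} I.~M.~Y. Mareels, R.~R. Bitmead, Non-linear dynamics in adaptive control: chaotic and periodic stabilization, Automatica 22 (1986) 641--655.
\bibitem{BBKT} V.~D. Blondel, O.~Bournez, P.~Koiran, J.~N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, J. Comput. System Sci. 62 (2001) 442--462.
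\bibitem{Korda} M.~Korda, Stability and performance verification of dynamical systems controlled by neural networks: algorithms and complexity, arXiv:2102.02273 (2021).
\bibitem{Lofberg} J.~L\"ofberg, The global asymptotic stability problem for linear MPC is undecidable, arXiv:2609.09930 (2026).
\bibitem{GCB} D.~S. Gra\c{c}a, M.~L. Campagnolo, J.~Buescu, Computability with polynomial differential equations, Adv. in Appl. Math. 40 (2008) 330--349.
\bibitem{BK} B.~Baeumer, C.~Kresin, Undecidability of stationarity for signed ReLU Hawkes processes, arXiv:2612.04766 (2026).
\bibitem{RK} B.~D. Riedle, P.~V. Kokotovi\'c, Integral manifolds of slow adaptation, IEEE Trans. Automat. Control 31 (1986) 316--324.
\bibitem{dBBC} M.~di Bernardo, C.~J. Budd, A.~R. Champneys, Normal form maps for grazing bifurcations in $n$-dimensional piecewise-smooth dynamical systems, Physica D 160 (2001) 222--254.
\bibitem{Appeltant} L.~Appeltant et al., Information processing using a single dynamical node as complex system, Nature Commun. 2 (2011) 468.
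\bibitem{LLPS} M.~Leshno, V.~Ya. Lin, A.~Pinkus, S.~Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993) 861--867.
\bibitem{Branicky} M.~S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, Theoret. Comput. Sci. 138 (1995) 67--100.
\bibitem{Minsky} M.~L. Minsky, Computation: Finite and Infinite Machines, Prentice Hall, 1967.
\bibitem{KA} S.~P. K\'arason, A.~M. Annaswamy, Adaptive control in the presence of input constraints, IEEE Trans. Automat. Control 39 (1994) 2325--2330.
\bibitem{Gaudio} J.~E. Gaudio, A.~M. Annaswamy, M.~A. Bolender, E.~Lavretsky, Adaptive flight control in the presence of limits on magnitude and rate, arXiv:1907.11913 (2019).
\end{thebibliography}

\end{document}
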